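\documentclass[onecolumn, journal]{IEEEtran}

\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\expec}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Fixed-Rate Jamming over Fast Fading Channels with Average Power
Constraints: A Short Proof of the Mixed-Strategy Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amariucai and Wei described the Nash equilibrium of mixed strategies for a
fixed-rate transmitter and a jammer who compete over the outage probability of
a fast fading channel, under average power constraints. We give a short,
self-contained proof of their theorem. The rate, the noise power and the two
budgets are assumed positive, and the channel gain is a positive random variable
with $\expec\log(1+h)<\infty$. Within a frame, two tangent inequalities reduce
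the problem to a scalar game, and the concavity of the required transmitter
power follows from one substitution. Between frames, the equilibrium equation
factors into two linear terms. A supporting line gives the uniqueness of the
equilibrium, which the original argument asserts but does not establish. The
proof covers both full channel state information (CSI) and CSI at the receiver
only.
\end{abstract}

\noindent {\bf \underline{Keywords:}} Jamming, fast fading, outage probability,
zero-sum game, mixed strategies, General Lotto game.

\section{Introduction.}

A link that must carry a fixed rate can defend itself against a jammer by saving
power on some codewords and spending it on others. The jammer can do the same,
so both have a reason to randomize. For Gaussian channels without fading, the
resulting game was solved by Hughes and Narayan \cite{hughes}, who extended a
game of Bell and Cover \cite{bell}. Under fast fading, each player must also
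spread its power over the channel states seen by one codeword, or \emph{frame}.
Shafiee and Ulukus \cite{uluk} solved that allocation problem with the ergodic
capacity as pay-off.

Amariucai and Wei \cite{aw}, \cite{awisit} combined the two levels. Their main
result \cite[Theorem 6]{aw} gives the equilibrium of mixed strategies under full
CSI and average power constraints. Its derivation, the only one known to us,
passes through six propositions, seven lemmas and four other theorems. The
transmitter power required against a given jamming power is shown to be concave
by discretizing the channel, differentiating on each piece of the resulting
curve, and passing to the limit. A duality theorem then links three optimization
problems, and a nonlinear Bell--Cover game is solved by studying the extrema of
two auxiliary functions. Uniqueness is inferred from the game being zero-sum,
although that only gives uniqueness of the value.

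In economics, the Bell--Cover game is known as the General Lotto game
\cite{myerson}, \cite{sp}, \cite{hart}. Its extensions are usually treated by
replacing the budgets with prices, solving the resulting all-pay auction, and
then solving for the prices; see \cite{kr}, and \cite{vu} for affine winning
thresholds. Auctions with nonlinear costs are solved in \cite{siegel},
\cite{betto}. On that route, uniqueness rests on an analysis of the atoms and
gaps of equilibrium distributions, and the allocation within a frame would still
have to be dealt with.

Our proof uses none of these results. It needs elementary convexity and the
standard convergence theorems for integrals, and it has three ingredients.
\begin{itemize}
\item If the transmitter fixes its ratio of power to interference in each
channel state, then its rate is fixed and its cost is affine in the jamming
power. The required power is therefore a minimum of affine functions. This
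replaces the discretization.
\item If the players are switched on with probabilities $k_p$ and $k_j$, their
guaranteed winning probabilities add up to $1-(1-k_p)(1-k_j)$. The equilibrium
equation is therefore just $\max\{k_p,k_j\}=1$.
\item The winning probability of any optimal strategy lies above a line through
two known points. The strategy then dominates our candidate stochastically, and
the budget forces the two to coincide.
\end{itemize}

Several ideas are borrowed. The form of the allocations within a frame comes
from \cite{uluk} and \cite{aw}. The candidate distributions, their verification
by linear bounds and the area identity (\ref{young}), which is the equality case
of Young's inequality, all appear in \cite{aw}; the linear bounds go back to
\cite{bell}. That at most one player abstains with positive probability is
familiar from all-pay auctions. The supporting line is the usual Lagrange
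multiplier of a Lotto game \cite{sp}, and the final appeal to the budget is in
the spirit of the uniqueness arguments of \cite{bell} and \cite{hart}.

A word on scope. We prove Theorems 6 and 7 of \cite{aw} in full, and our
uniqueness statement also covers the allocations within a frame. The auxiliary
Theorem 9 of \cite{aw} is stated for more general threshold functions and is
false for some of them. We prove a corrected version and give the
counterexamples, none of which arises from the jamming problem. The maximin and
minimax problems with pure strategies are not treated.

Section \ref{full} contains the main theorem, Section \ref{nocsi} the case
without feedback, and Section \ref{concl} our conclusions. The scalar game is
solved in the Appendix.

\section{Full CSI. Mixed Strategies under Average Power Constraints.}
\label{full}

The rate $R$, the noise power $\sigma_N^2$ and the budgets $\cP,\cJ$ are
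positive. The channel gain $h>0$ has any distribution with
$\expec_h\log(1+h)<\infty$. This condition is implicit in \cite{aw}, since
without it an arbitrarily small power supports every rate. We let $\mu'>0$ be
the solution of $\expec_h\log(1+\mu'h)=R$.

An \emph{allocation} is a nonnegative integrable function of $h$, and
allocations that agree almost surely are identified. Allocations $P$ and $J$
have frame powers $P_M=\expec_hP$ and $J_M=\expec_hJ$, and they yield the finite
capacity
\[
C(P,J)=\expec_h\log\left(1+\frac{hP(h)}{\sigma_N^2+J(h)}\right).
\]
A mixed strategy is a random allocation, identified with its distribution. The
players randomize independently, and the game is
\begin{equation}\label{game}
\begin{array}{lll}
\textrm{Tx:}&\textrm{minimize } \Pr\{C(P,J)<R\}
   &\textrm{subject to } \expec P_M\le\cP,\\
\textrm{Jx:}&\textrm{maximize } \Pr\{C(P,J)<R\}
   &\textrm{subject to } \expec J_M\le\cJ.
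\end{array}
\end{equation}
Its solution is expressed through the required powers of
\cite[Problems 1 and 2]{aw}:
\[
\mathscr{P}_M(y)=\sup_{J:\,J_M\le y}\ \inf\{P_M: C(P,J)\ge R\},\qquad
\mathscr{J}_M(x)=\sup_{P:\,P_M\le x}\ \inf\{J_M: C(P,J)\le R\}.
\]

\subsection{Allocating Power within a Frame}

\begin{prop}\label{frame}
There are allocations $P_y^*,J_y^*$, $y\ge0$, continuous in $y$ for each $h$,
with $\expec_hJ_y^*=y$ and $C(P_y^*,J_y^*)=R$, such that the following hold for
$g(y)=\expec_hP_y^*$.
\begin{enumerate}
\item[(i)] If $J_M\le y$ and $J\ne J_y^*$, then $C(P_y^*,J)>R$.
\item[(ii)] If $P_M\le g(y)$ and $P\ne P_y^*$, then $C(P,J_y^*)<R$.
\item[(iii)] The function $g$ is positive, continuous, strictly increasing,
unbounded and concave.
\end{enumerate}
Moreover $\mathscr{P}_M=g$ and $\mathscr{J}_M=g^{-1}$, where $g^{-1}=0$ on
$[0,g(0)]$.
\end{prop}

\begin{IEEEproof}
Choose the unit of power so that $\sigma_N^2=1$. Write $z=1/h$ and
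$[u]_+=\max\{u,0\}$, and let $d_0$ be the essential infimum of $z$.

\emph{The allocations.} For $d\ge d_0$ put
\begin{equation}\label{alloc}
s=\big[\mu-[z-d]_+\big]_+,\qquad J^*=\frac{[d-z]_+}{\mu+z},\qquad
P^*=s\,(1+J^*),
\end{equation}
where $\mu=\mu(d)>0$ is chosen so that $C(P^*,J^*)=\expec_h\log(1+hs)=R$. There
is exactly one such $\mu$, because this expectation increases continuously and
strictly from $0$ to $\infty$ with $\mu$. Raising $d$ by $\delta$ lowers
$[z-d]_+$ by an amount in $[0,\delta]$, so
$\mu(d)-\delta\le\mu(d+\delta)\le\mu(d)$. Thus $\mu(d)$ is continuous and
nonincreasing, and $y=\expec_hJ^*$ increases continuously and strictly from $0$
to $\infty$ with $d$. We may therefore index $s,\mu,P^*,J^*$ by $y\ge0$.

\emph{Parts (i) and (ii).} Fix $y$ and let $\lambda=\mu+d$. Checking the ranges
$z<d$, $d\le z\le\lambda$ and $z>\lambda$ gives
$z(1+J^*)+P^*=\max\{\lambda,z\}$. Hence the integrand
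$L(P,J)=\log\big(1+\frac{P}{z(1+J)}\big)$ satisfies, at $(P^*,J^*)$,
\[
\frac{\partial L}{\partial P}=\frac1{\max\{\lambda,z\}}\le\frac1\lambda,\qquad
\frac{\partial L}{\partial J}=-\frac s\lambda\ge-\frac\mu\lambda .
\]
The first bound is an equality where $P^*>0$, and the second where $J^*>0$.
Since $L$ is concave in $P$ and convex in $J$, for all $P,J\ge0$ we get
\[
L(P,J^*)\le L(P^*,J^*)+\frac{P-P^*}{\lambda},\qquad
L(P^*,J)\ge L(P^*,J^*)-\frac{\mu(J-J^*)}{\lambda}.
\]
The first inequality is strict for $P\ne P^*$, by strict concavity. The second
is strict for $J\ne J^*$: by strict convexity if $s>0$, and because $P^*=J^*=0$
if $s=0$. Averaging over $h$ proves (i) and (ii).

\emph{Part (iii).} For any $u,y\ge0$, the allocation $P=s_u(1+J_y^*)$ has
$C(P,J_y^*)=R$. By (ii) and $s_u\le\mu_u$,
\[
g(y)\le\expec_h\big[s_u(1+J_y^*)\big]\le\expec_hs_u+\mu_uy .
\]
Equality holds for $u=y$, since $s_y=\mu_y$ wherever $J_y^*>0$. Therefore
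\[
g(y)=\min_{u\ge0}\,\big(\expec_hs_u+\mu_uy\big).
\]
The intercepts are positive. The slopes lie in $[\mu',\mu(d_0)]$, because
$\expec_h\log(1+\mu_uh)\ge R$. This gives all of (iii).

Finally, $P_y^*$ reaches the rate $R$ against every $J$ with $J_M\le y$, and
nothing cheaper does so against $J_y^*$. Hence $\mathscr{P}_M(y)=g(y)$.
Exchanging the players gives $\mathscr{J}_M(g(y))=y$, and then $\mathscr{J}_M=0$
on $[0,g(0)]$ by monotonicity.
\end{IEEEproof}

\subsection{Allocating Power between Frames}

We can now state \cite[Theorem 6]{aw}. Our $t$ is the quantity $2v$ of that
paper.\footnote{The endpoint printed as $J_M(2v)$ in \cite[Theorem 6]{aw} should
read $\mathscr{P}_M(2v)$, in agreement with \cite[Theorem 9]{aw}.}

\begin{thm}\label{main}
Under the assumptions of this section, let $g=\mathscr{P}_M$. The game
(\ref{game}) has exactly one Nash equilibrium of mixed strategies. With $U$
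uniform on $[0,t]$ and $V$ uniform on $[0,g(t)]$, the transmitter plays $P_U^*$
with probability $k_p$, the jammer plays $J^*_{g^{-1}(V)}$ with probability
$k_j$, and each is silent otherwise. In particular, the distribution functions
of the frame powers satisfy
\begin{align*}
F_P(\mathscr{P}_M(y))&=1-k_p+k_p\,y/t, && 0\le y\le t,\\
F_J(\mathscr{J}_M(x))&=1-k_j+k_j\,x/g(t), && g(0)\le x\le g(t),
\end{align*}
and the outage probability is $k_j(1-\cP/g(t))$. The parameters
$k_p,k_j\in(0,1]$ and $t\ge\max\{2\cJ,\mathscr{J}_M(\cP)\}$ are obtained as
follows.
\begin{enumerate}
\item Let $t_0$ be the unique positive solution of
$\cP\cJ=(g(t_0)-\cP)(t_0-\cJ)$, and let $S=\int_0^{t_0}g(y)\,dy-t_0\cP$.
\item If $S<0$, then $t$ is the unique positive solution of
$\int_0^tg(y)\,dy=t\cP$, and
\[
k_p=1,\qquad k_j=\frac{\cJ g(t)}{t\,(g(t)-\cP)}.
\]
\item If $S=0$, then $t=t_0$ and $k_p=k_j=1$.
\item If $S>0$, then $t$ is the unique positive solution of
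$\int_0^tg(y)\,dy=g(t)(t-\cJ)$, and
\[
k_p=\frac{t\,\cP}{g(t)(t-\cJ)},\qquad k_j=1.
\]
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Consider the scalar game with pay-off $W(X,Y)=\Pr\{X\ge g(Y)\}$ and budgets
$\expec X\le\cP$, $\expec Y\le\cJ$. By Proposition \ref{frame}(iii) and Theorem
\ref{scalar} of the Appendix, it has a unique equilibrium $(X_0,Y_0)$, with the
parameters listed above and with value $W_0=1-k_j(1-\cP/g(t))$. We transfer this
result to the game (\ref{game}).

Let $Q_x=P^*_{g^{-1}(x)}$ for $x\ge g(0)$, and $Q_x=0$ otherwise. Then
$\expec_hQ_x\le x$, and the strategies in the statement are $Q_{X_0}$ and
$J^*_{Y_0}$. By (i), $x\ge g(J_M)$ implies $C(Q_x,J)\ge R$. By (ii),
$C(P,J_y^*)\ge R$ implies $P_M\ge g(y)$. Writing $\Pi(P,J)=\Pr\{C(P,J)\ge R\}$,
we obtain for all admissible $P$ and $J$
\[
\Pi(P,J^*_{Y_0})\le W(P_M,Y_0)\le W_0\le W(X_0,J_M)\le\Pi(Q_{X_0},J).
\]
So $(Q_{X_0},J^*_{Y_0})$ is an equilibrium, with outage probability $1-W_0$.

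Conversely, let $(P,J)$ be any equilibrium. The same two implications give, for
all admissible $X$ and $Y$,
\begin{equation}\label{chain}
W(X,J_M)\le\Pi(Q_X,J)\le\Pi(P,J)\le\Pi(P,J_Y^*)\le W(P_M,Y).
\end{equation}
Thus $(P_M,J_M)$ is an equilibrium of the scalar game, and it is distributed as
$(X_0,Y_0)$.

It remains to identify the allocations. For $(X,Y)=(X_0,Y_0)$, all terms of
(\ref{chain}) equal $W_0$. Hence, almost surely, $P_M\ge g(Y_0)$ implies
$C(P,J^*_{Y_0})\ge R$, and $X_0<g(J_M)$ implies $C(Q_{X_0},J)<R$. Both $Y_0$ and
$U$ have support $[0,t]$. By Fubini's theorem, almost every nonzero realization
of $P$ therefore has $P_M=g(y)$ for some $y\in(0,t]$, and $C(P,J_u^*)\ge R$
along a sequence $u\uparrow y$. Dominated convergence gives $C(P,J_y^*)\ge R$,
so $P=P_y^*$ by (ii). Likewise, almost every nonzero realization of $J$, with
$J_M=y$, has $C(P_u^*,J)<R$ along a sequence $u\uparrow y$. Fatou's lemma gives
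$C(P_y^*,J)\le R$, so $J=J_y^*$ by (i).
\end{IEEEproof}

\section{CSI at the Receiver Only. Mixed Strategies under Average Power
Constraints.}\label{nocsi}

Without feedback, an allocation within a frame is a distribution of per-symbol
power levels. The levels $P$, $J$ and the gain $h$ are independent, $P_M$ and
$J_M$ are the mean levels, and the expectation defining $C$ is taken over all
three variables. The other assumptions are unchanged. The following is
\cite[Theorem 7]{aw}.

\begin{thm}
Without feedback, the game (\ref{game}) has exactly one Nash equilibrium of
mixed strategies, and in it both powers are constant within each frame. Let
\[
v=\max\left\{\frac{\cP}{\mu'}-\sigma_N^2,\
\frac{\cJ}{2}\left(1+\sqrt{1+\frac{2\sigma_N^2}{\cJ}}\right)\right\},\qquad
k_p=\frac{\cP}{\mu'(v+\sigma_N^2)},\qquad
k_j=\frac{\cJ(2v+\sigma_N^2)}{2v^2}.
\]
With probability $k_p$, the power $P_M$ is uniform on
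$[\mu'\sigma_N^2,\mu'(2v+\sigma_N^2)]$. With probability
$2vk_j/(2v+\sigma_N^2)$, the power $J_M$ is uniform on $[0,2v]$. Each is zero
otherwise.
\end{thm}

\begin{IEEEproof}
By the strict form of Jensen's inequality, the constant levels $J_y^*=y$ and
$P_y^*=g(y)=\mu'(y+\sigma_N^2)$ satisfy Proposition \ref{frame}. The proof of
Theorem \ref{main} then applies unchanged. In the notation of the Appendix,
$A(2v)=\mu'(v+\sigma_N^2)$ and $B(2v)=2v^2/(2v+\sigma_N^2)$. Both increase with
$v$, so $\max\{k_p,k_j\}=1$ at the larger of the root of $A(2v)=\cP$ and the
positive root of $B(2v)=\cJ$.
\end{IEEEproof}

\section{Conclusions}\label{concl}

The fading distribution enters the game only through a family of saddle points
of the capacity, all of value $R$. Once that family is verified, each player has
a single number to choose per frame. The equilibrium is found by widening the
two uniform distributions until both budgets can be spent, and it is unique
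because any other optimal strategy would cost more.

\appendix[The Scalar Two-Player, Zero-Sum Game]

{\bf \emph{Problem Statement}}
\vspace*{4pt}

Let $g:[0,\infty)\to[0,\infty)$ be nondecreasing and right-continuous; $g(0)>0$
is allowed. Put $g^{-1}(x)=\min\{y\ge0:g(y)\ge x\}$, with
$\min\emptyset=\infty$, so that
\begin{equation}\label{inverse}
g^{-1}(x)\le y\iff x\le g(y).
\end{equation}
Given $a,b>0$, two players choose the distributions of independent random
variables $X,Y\ge0$ with $\expec X\le a$ and $\expec Y\le b$. The first
maximizes $W(X,Y)=\Pr\{X\ge g(Y)\}$, and the second minimizes it.

\vspace*{4pt}
{\bf \emph{Problem Solution}}
\vspace*{4pt}

Throughout, $t$ ranges over the positive numbers with $g(t)>0$. Let $U$ and $V$
be independent and uniform on $[0,t]$ and $[0,g(t)]$, and define
\[
A(t)=\expec\, g(U),\qquad B(t)=\expec\, g^{-1}(V),\qquad
k_p=\frac a{A(t)},\qquad k_j=\frac b{B(t)}.
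\]
By (\ref{inverse}), the events $V\le g(U)$ and $U<g^{-1}(V)$ are complementary.
Hence
\begin{equation}\label{young}
\frac{A(t)}{g(t)}+\frac{B(t)}{t}=1 .
\end{equation}
When $k_p,k_j\le1$, let $X_0=g(U)$ with probability $k_p$ and $Y_0=g^{-1}(V)$
with probability $k_j$, each being zero otherwise. Then $\expec X_0=a$ and
$\expec Y_0=b$, and (\ref{young}) gives
\begin{equation}\label{inside}
\frac a{g(t)}+\frac bt\le1 .
\end{equation}

\begin{thm}\label{scalar}
(I) If $\max\{k_p,k_j\}=1$, then $(X_0,Y_0)$ is a Nash equilibrium, with value
\[
W_0=k_p\left(1-\frac bt\right)=1-k_j\left(1-\frac a{g(t)}\right).
\]
If, in addition, $g$ is continuous and strictly increasing near $t$, there is no
other equilibrium.

(II) Suppose that $g$ is unbounded, and that it is continuous and strictly
increasing on $[t_*/2,\infty)$, where $t_*=\max\{b,g^{-1}(a)\}$. Then exactly
one $t$ satisfies $\max\{k_p,k_j\}=1$. It exceeds $t_*$, and $t,k_p,k_j$ are
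given by steps 1)--4) of Theorem \ref{main} with $(a,b)$ in place of
$(\cP,\cJ)$. If $g$ is also concave, then $t\ge2b$.
\end{thm}

Uniqueness will come from the following lemma, applied once to each player.

\begin{lemma}\label{line}
Let $\phi:[0,\infty)\to[0,1]$ be a Borel function that vanishes on $(T,\infty)$,
and let $0<m<T$. Suppose that $Z_0$ minimizes $\expec\phi(Z)$ among nonnegative
random variables of mean $m$, and that $T$ lies in the support of $Z_0$. Then
\[
\phi(z)\ge\frac{T-z}{T-m}\,\expec\phi(Z_0)\qquad\textrm{for all } z\ge0.
\]
\end{lemma}

\begin{IEEEproof}
The function $z\mapsto\inf\{\expec\phi(Z):Z\ge0,\ \expec Z=z\}$ lies below
$\phi$, and it is convex because distributions can be mixed. A supporting line
$\ell$ at $m$ thus has $\ell\le\phi$ and
$\expec\ell(Z_0)=\ell(m)=\expec\phi(Z_0)$. It follows that
$\ell(Z_0)=\phi(Z_0)\ge0$ almost surely, so $\ell(T)\ge0$. Since $\ell\le\phi=0$
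beyond $T$, we have $\ell(T)=0$. The values at $m$ and $T$ determine $\ell$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{scalar}]
(I) \emph{Equilibrium.} Since $U\ge y$ implies $g(U)\ge g(y)$, and since
$g(g^{-1}(V))\ge V$,
\[
\Pr\{X_0\ge g(y)\}\ge k_p\left[1-\frac yt\right]_+,\qquad
\Pr\{x<g(Y_0)\}\ge k_j\left[1-\frac x{g(t)}\right]_+ .
\]
Averaging over any admissible $Y$ and $X$ gives
\begin{equation}\label{guarantee}
W(X_0,Y)\ge k_p\left(1-\frac bt\right),\qquad
1-W(X,Y_0)\ge k_j\left(1-\frac a{g(t)}\right),
\end{equation}
where equality requires $Y\le t$, respectively $X\le g(t)$, almost surely.
Substituting $a=k_pA(t)$ and $b=k_jB(t)$, and using (\ref{young}), we find that
the two guarantees add up to
\begin{equation}\label{factor}
k_p+k_j-k_pk_j=1-(1-k_p)(1-k_j).
\end{equation}
This equals $1$, so $(X_0,Y_0)$ is an equilibrium with value $W_0$.

\emph{Uniqueness.} Any equilibrium $(X,Y)$ satisfies
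\[
W_0\le W(X_0,Y)\le W(X,Y)\le W(X,Y_0)\le W_0 .
\]
So $Y_0$ is a best response to $X$, and $X_0$ is a best response to $Y$. Also,
equality holds in (\ref{guarantee}), whence $Y\le t$ and $X\le g(t)$. Since $g$
is continuous and strictly increasing near $t$, the supports of $Y_0$ and $X_0$
contain $t$ and $g(t)$, respectively, and $\Pr\{X\ge g(y)\}=0$ for $y>t$. By
(\ref{inside}), $b<t$ and $a<g(t)$. Apply Lemma \ref{line} to
$y\mapsto\Pr\{X\ge g(y)\}$ with $(Z_0,m,T)=(Y_0,b,t)$, and to
$x\mapsto\Pr\{x<g(Y)\}$ with $(Z_0,m,T)=(X_0,a,g(t))$. This gives
\[
\Pr\{X\ge g(y)\}\ge k_p\left(1-\frac yt\right),\qquad
\Pr\{x<g(Y)\}\ge k_j\left(1-\frac x{g(t)}\right).
\]
Put $y=g^{-1}(x)$ in the first bound and $x=g(y)$ in the second. By
(\ref{inverse}), for $0<x\le g(t)$ and $0\le y\le t$,
\begin{align*}
\Pr\{X\ge x\}&\ge k_p\left(1-g^{-1}(x)/t\right)=\Pr\{X_0\ge x\},\\
\Pr\{Y>y\}&\ge k_j\left(1-g(y)/g(t)\right)=\Pr\{Y_0>y\}.
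\end{align*}
The right sides integrate to $a$ and $b$, and the left sides to at most $a$ and
$b$. The tails therefore agree almost everywhere, so $X$ and $Y$ have the
distributions of $X_0$ and $Y_0$.

(II) The equation in step 1) says that $a/g(t_0)+b/t_0=1$. The function
$a/g(t)+b/t$ is strictly decreasing, is continuous on $[t_*,\infty)$, and tends
to $0$. At $t_*$ one of its two terms equals $1$. Hence $t_0$ exists, is unique,
and exceeds $t_*$. By (\ref{inside}), only $t\ge t_0$ need be considered.
Comparing the equation for $t_0$ with (\ref{young}) gives
\begin{equation}\label{signs}
A(t_0)-a=S/t_0,\qquad B(t_0)-b=-S/g(t_0).
\end{equation}

The functions $A(t)=\int_0^1g(tu)\,du$ and $B(t)=\int_0^1g^{-1}(g(t)u)\,du$ are
nondecreasing and unbounded. On $[t_*,\infty)$ they increase strictly (consider
$u$ near $1$) and are continuous (for $B$, use (\ref{young})). By (\ref{signs}),
$\min\{A/a,B/b\}\le1$ at $t_0$. So this minimum equals $1$ at exactly one
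$t\ge t_0$, as required.

If $S=0$, this point is $t_0$. If $S<0$, then $B(t)>b$, so $A(t)=a$, and
(\ref{young}) gives $B(t)=t(1-a/g(t))$. If $S>0$, then $A(t)>a$, so $B(t)=b$,
which by (\ref{young}) is equivalent to $A(t)=g(t)(1-b/t)$. These are steps
2)--4). Finally, if $g$ is concave, then $A(t)\ge g(t)/2$, and so
$b\le B(t)\le t/2$.
\end{IEEEproof}

\vspace*{4pt}
{\bf \emph{Additional Remarks}}
\vspace*{4pt}

The three equations of \cite[Theorem 9]{aw} are the definitions of $k_p$ and
$k_j$, together with the requirement that (\ref{factor}) equal $1$. For
$k_p,k_j\in[0,1]$ they are thus equivalent to $\max\{k_p,k_j\}=1$. The
hypotheses of Theorem \ref{scalar} differ from the ones printed there in three
ways, and each change answers a counterexample.

\begin{enumerate}
\item \emph{Right-continuity replaces left-continuity.} Take $g(0)=0$ and
$g(y)=y+1$ for $y>0$, with $a$ so large that $k_p=1$. Against $Y_0$, the
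strategy $X_0$ earns $W_0$. But $x=0$ now wins with probability
$\Pr\{Y_0=0\}>1-k_j$, so playing $g(t)$ with probability $a/g(t)$, and $0$
otherwise, earns more.

\item \emph{Uniqueness needs a condition near $t$.} Take $a=b=1/2$ and
$g(y)=\min\{y,\max\{1,y-1\}\}$. Every $t\in[1,2]$ gives $k_j=1$ and
$k_p=t/(2t-1)\le1$, and hence a different equilibrium.

\item \emph{Unboundedness replaces the condition
$\int_0^bg<\int_{g(b)}^\infty g^{-1}$.} That condition is automatic for
unbounded $g$, and it is insufficient for bounded $g$. For $g(y)=1-e^{-y}$,
$a=1/2$ and $b=1$, we have $\int_0^1g=1/e<2/e=\int_{g(1)}^1g^{-1}$. Yet
$B(t)<1$, and so $k_j>1$, for every $t$.
\end{enumerate}

By Proposition \ref{frame}(iii), the threshold of the jamming game satisfies all
the hypotheses of Theorem \ref{scalar}.

\end{document}
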